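\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathsf E}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}

\begin{document}

\title{On the estimability of dependence in ordinal sequence models:\\ a Feldman--H\'ajek theorem with a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordinal sequence records which of several intervals contains each coordinate of a hidden centered Gaussian vector. We ask whether a single such sequence can distinguish every pair of covariance matrices that the hidden vector can distinguish. The matrices are arbitrary, except that their diagonal entries are at most one and their eigenvalues are at least $\delta$. We prove that any three fixed levels suffice when $\delta>1/2$. The laws of two infinite trinary sequences are then equivalent or singular according to the Feldman--H\'ajek criterion for the hidden sequences. The Hellinger distance and the Fisher information are also preserved, up to a factor independent of the dimension. The value $1/2$ is sharp: for $\delta<1/2$ no fixed number of levels suffices, and the number needed for $n$ observations is of order $\log\log n$. Rounding to a regular grid, however coarse, preserves distinguishability for every $\delta>0$.
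\end{abstract}

\noindent{\bf Key Words: consistency; equivalence of measures; Hellinger distance; ordinal data; phase transition; thresholding; trinary data}

\section{Introduction}

Dependent observations are often recorded on a short ordered scale. Customers grade overlapping sets of products, ecologists classify the condition of nearby sites, and members of a network report a tie as absent, weak or strong. A standard model for such data is
\begin{equation}\label{model}
Y_i=q(X_i),\quad i=1,\ldots,n,\qquad X\sim N(0,\Sigma),
\end{equation}
where $q(x)$ is the interval between consecutive known thresholds that contains $x$. Usually the vector $Y$ is observed only once, and inference about $\Sigma$ has to rely on $n$ being large.

Identifiability in \eqref{model} is well understood. With two thresholds, the univariate and bivariate margins of $Y$ determine $\Sigma$; see \citet{olsson} and the general statement in \citet{cole}. Under strong dependence, however, the margins cannot be learned from one realization, and an identifiable parameter need not be estimable. \citet{wf} showed this for the compound symmetry matrix $\Sigma=(1-a)I+a\mathbf 1\mathbf 1^\top$. The correlation $a$ can be estimated consistently from $X$ but not from binary data. They also found that a third level restores consistency, and asked whether this transition persists for richer covariance structures.

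Other consistency results for discrete data under strong dependence also use a particular structure, such as the crossed random effects in \citet{jiang} and \citet{bellio}. Work on quantized covariance estimation, such as \citet{dirksen}, assumes many independent copies of $Y$. \citet{fotakis} call a partition information preserving if it retains a fixed fraction of the total variation distance between Gaussian laws. Their analysis and that of \citet{kalavasis} concern an unknown mean with identity covariance.

For the hidden vector there is a complete theory. By the theorem of \citet{feldman} and \citet{hajek}, two Gaussian laws are equivalent or singular, and a Hilbert--Schmidt condition decides which. This criterion is the usual way to determine which covariance parameters can be learned from one realization \citep{stein}. We know of no counterpart for \eqref{model}. The question of this paper is therefore
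\begin{center}
\emph{Can three levels distinguish every pair of covariance matrices that $X$ can distinguish?}
\end{center}
The answer depends on the share of the variance that is independent noise. It is yes if that share exceeds one half, whatever the remaining dependence may be. If the share is below one half, the answer is no for three levels and for any other fixed number.

Section~\ref{sec:main} states the results and Section~\ref{sec:ex} applies them to random effects and spatial models. Section~\ref{sec:disc} discusses their limits. The proofs are in Section~\ref{sec:tech} and the appendix.

\section{On the estimability of covariance}\label{sec:main}

\subsection{Model formulation}

Let $\T\subset\mathbb R$ be a set of thresholds without accumulation points. It divides the line into cells, which we take to be open on the left and closed on the right. Write $q(x)$ for the cell containing $x$ and $|q(x)|\in(0,\infty]$ for its length. For $\delta\in(0,1)$, let
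\[
\mathcal C_n(\delta)=\{\Sigma\in\mathbb R^{n\times n}:\ \Sigma\succeq\delta I,\ \max_i\Sigma_{ii}\le1\}.
\]
Thus $X$ is an arbitrary Gaussian vector with variances at most $1-\delta$, plus white noise of variance $\delta$. The largest eigenvalue of $\Sigma$ may be of order $n$.

Let $P_\Sigma$ and $Q_\Sigma$ be the laws of $X$ and $Y$. For two laws, write $\rho(P,P')=\int\sqrt{dP\,dP'}$ for the affinity and $H^2=1-\rho$ for the squared Hellinger distance. Two sequences of laws admit a consistent test, one whose error probabilities both tend to zero, exactly when $\rho\to0$. Put
\[
\mathcal J(\Sigma,\Sigma')=\tr(\Sigma^{-1}\Sigma'+\Sigma'^{-1}\Sigma)-2n
=\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma'^{-1/2}\|_F^2 .
\]
This is twice the sum of the two Kullback--Leibler divergences between $P_\Sigma$ and $P_{\Sigma'}$. By data processing and Jensen's inequality,
\begin{equation}\label{easy}
\rho(Q_\Sigma,Q_{\Sigma'})\ge\rho(P_\Sigma,P_{\Sigma'})\ge e^{-\mathcal J(\Sigma,\Sigma')/4}.
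\end{equation}
We prove a converse under the following condition on $(\T,\delta)$, in which $g$ is standard normal.
\begin{itemize}
\item[(\textbf A)] There are $\sigma^2\in(0,\delta)$ and $p\in(1,2]$ such that
\[
\sup_{0\le v\le1-\sigma^2}\E\,\pi(\sqrt v\,g)^{-p}<\infty,
\qquad\text{where }\ \pi(z)=\frac14\,\E\exp\Big(-\frac{|q(z+\sigma g)|^2}{8\sigma^2}\Big).
\]
\end{itemize}
The condition requires a bounded cell, and hence two thresholds $\tau_1<\tau_2$. It holds in the following cases.
\begin{enumerate}
\item[(1)] \emph{Any two or more thresholds, with $\delta>1/2$.} One bounded cell gives $\pi(z)\ge c\exp\{-(|z|+C)^2/(2\sigma^2)\}$. Take $\sigma^2\in(1/2,\delta)$ and $p<\sigma^2/(1-\sigma^2)$.
\item[(2)] \emph{A regular grid, with any $\delta$.} Here $\pi$ is a positive constant.
\item[(3)] \emph{The geometric grid $\{\pm b^j:j\ge0\}$, $b=1+\sqrt\delta/2$, with any $\delta$.} Here $|q(x)|\le2+(b-1)|x|$. With $\sigma^2=\delta/2$ we get $\pi(z)\ge c\exp(-z^2/16-C|z|)$, so $p=2$ works.
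\end{enumerate}

\subsection{From Gaussian to trinary data}

\begin{theorem}\label{thm:main}
Assume Condition \textbf A; in particular, one may take any two thresholds and any $\delta>1/2$. There are constants $c>0$ and $C(\rho_0)<\infty$, $\rho_0\in(0,1)$, which depend otherwise only on $(\T,\delta)$, such that the following hold for all $n$ and all $\Sigma,\Sigma'\in\mathcal C_n(\delta)$.
\begin{itemize}
\item[(i)] If $\rho(Q_\Sigma,Q_{\Sigma'})\ge\rho_0$, then $\mathcal J(\Sigma,\Sigma')\le C(\rho_0)$.
\item[(ii)] $H^2(Q_\Sigma,Q_{\Sigma'})\ge c\min\{1,\mathcal J(\Sigma,\Sigma')\}\ge cH^2(P_\Sigma,P_{\Sigma'})$.
\end{itemize}
\end{theorem}

Section~\ref{sec:pf1} contains the proof. Part (ii) alone would give only a test that beats guessing. Consistency from a single realization comes from Part (i).

\begin{corollary}\label{cor}
Assume Condition \textbf A.
\begin{itemize}
\item[(a)] For $\Sigma_n,\Sigma_n'\in\mathcal C_n(\delta)$, the following are equivalent: there is a consistent test based on $Y$; there is a consistent test based on $X$; and $\mathcal J(\Sigma_n,\Sigma_n')\to\infty$.
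\item[(b)] Consider two infinite centered Gaussian sequences whose first $n$ terms have covariances $\Sigma_n,\Sigma'_n\in\mathcal C_n(\delta)$ for every $n$. The laws of the two ordinal sequences are equivalent if $\sup_n\mathcal J(\Sigma_n,\Sigma_n')<\infty$, and mutually singular otherwise.
\item[(c)] For any smooth family $\theta\mapsto\Sigma_\theta\in\mathcal C_n(\delta)$ on an open set, the Fisher information matrices satisfy $cI_X(\theta)\preceq I_Y(\theta)\preceq I_X(\theta)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:main}(i) and \eqref{easy}. In (b), $\mathcal J(\Sigma_n,\Sigma_n')$ is nondecreasing. If it is bounded, the two Gaussian likelihood ratio martingales are uniformly integrable, so the Gaussian laws and their images are equivalent. Otherwise the ordinal affinity tends to zero. For (c), apply Theorem~\ref{thm:main}(ii) at $\theta$ and $\theta+tu$, and use $H^2=t^2u^\top I(\theta)u/8+o(t^2)$ in both models.
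\end{proof}

\begin{remark}
The nonestimability theorem of \citet{wf} holds already on a parameter space with two points. Corollary~\ref{cor}(a) excludes any such loss. On a finite parameter space, if some estimator based on $X$ is consistent, then so is the maximum likelihood estimator based on $Y$. Indeed, its error probability is at most a finite sum of affinities.
\end{remark}

\subsection{Nonestimability below one half}

\begin{theorem}\label{thm:lower}
Let $\delta<1/2$. There is $c>0$ with the following property. If $\T_n$ has at most $c\log\log n$ points for all large $n$, then there are correlation matrices $\Sigma_n,\Sigma_n'\in\mathcal C_n(\delta)$ such that, with thresholds $\T_n$,
\[
\rho(P_{\Sigma_n},P_{\Sigma_n'})\to0\qquad\text{and}\qquad\rho(Q_{\Sigma_n},Q_{\Sigma_n'})\to1 .
\]
In particular, this holds for every fixed finite set of thresholds.
\end{theorem}

Section~\ref{sec:pf2} contains the proof. For a fixed finite $\T$, we may concatenate independent vectors of this kind along a sparse subsequence. By Kakutani's theorem on product measures, this gives singular Gaussian sequences whose ordinal laws are equivalent.

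\begin{remark}
The order $\log\log n$ is exact. Cut off the geometric grid on each side at its first point beyond $2\sqrt{\log n}$ in absolute value. This leaves $O(\log\log n)$ thresholds and changes $Y$ with probability at most $2/n$, so Corollary~\ref{cor}(a) remains true. A single fixed threshold never suffices, by Theorem 1 of \citet{wf}. The number of levels required over $\mathcal C_n(\delta)$ therefore jumps from three to order $\log\log n$ as $\delta$ falls through $1/2$.
\end{remark}

\begin{remark}
The value $1/2$ comes from a comparison of two Gaussian tails. A random effect of variance $1-\delta$ is near a large value $z$ with probability about $e^{-z^2/(2(1-\delta))}$. Each observation then carries information of about $e^{-z^2/(2\delta)}$ on that effect, because nearly all observations fall in the top cell. The reciprocal of this information has a finite mean for $\delta>1/2$ and an infinite mean for $\delta<1/2$. In the latter case, a few extreme effects dominate the error in estimating a sum of many effects.
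\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Random effects and networks}

Consider a centered ordinal probit mixed model whose latent variances are at most one and whose residual variance is at least $\delta>1/2$. The random effects may be crossed, nested or correlated, and the design may be arbitrarily unbalanced. By Corollary~\ref{cor}, two values of the variance parameters can be separated from trinary responses exactly when they can be separated in the linear mixed model. The two Cram\'er--Rao bounds agree up to a factor that does not depend on the design.

The network model of \citet{wf} is an instance. Its latent edge variables have correlation $a$ when they share a node and $b$ otherwise. For $0\le b\le a$ this is a mixed model with residual variance $1-2a+b$. When $2a-b<1/2$, our conclusions hold for every pattern of observed pairs of nodes.

\subsection{Spatial data}

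Let $X_i$ be a Mat\'ern field at site $s_i$, plus independent noise. The field has variance $a<1/2$, inverse range $\phi$ and known smoothness $\beta$, and the noise has variance $1-a$. Suppose the sites are dense in $[0,1]^d$ with $d\le3$. \citet{tang} show that two Gaussian Mat\'ern models with noise are equivalent on such sites exactly when they have the same noise variance and the same product of field variance and $\phi^{2\beta}$. By Corollary~\ref{cor}(b), any two distinct values of $(a,\phi)$ therefore give mutually singular trinary laws.

The signs of the $X_i$ behave differently. They are unchanged when $X$ is divided by $\sqrt{1-a}$, so their laws are equivalent whenever $a\phi^{2\beta}/(1-a)$ is the same. Neither $a$ nor $\phi$ can be estimated consistently from them.

\section{Discussion}\label{sec:disc}

Our results reduce a question about $n$-dimensional orthant and box probabilities to the computation of a trace. They compare pairs of laws and local information. They do not supply a computable estimator on a continuous parameter space, and the constants from the proof are far too large for numerical use. We have not decided the boundary case $\delta=1/2$.

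Binary data remain open in this generality. Signs are unchanged when $X$ is multiplied by a positive diagonal matrix, which explains the failure in the spatial example. It is natural to ask whether this is the only obstruction when $\delta>1/2$. Our proof uses the middle cell twice, to make a posterior uniformly log-concave and to separate location from scale. A binary version would need a substitute for both steps.

\section{Technical details}\label{sec:tech}

We use two standard facts.
\begin{itemize}
\item[(F1)] Let a law $\mu$ have density $e^{-V}$ with $\nabla^2V\succeq\Omega\succ0$. Then $\var_\mu f\le\E_\mu[\nabla f^\top\Omega^{-1}\nabla f]$ \citep{bl}. Any law $\tilde\mu$ can be coupled with $\mu$ so that $\E[(\tilde x-x)^\top\Omega(\tilde x-x)]\le2\,\mathrm{KL}(\tilde\mu\|\mu)$ \citep{ov}.
\item[(F2)] Linear images of log-concave vectors are log-concave. A real log-concave variable with standard deviation $t$ has density at most $1/t$ and centered $L^4$ norm at most $Ct$. If it is nonnegative, its mean is at least $t$ \citep[Section 5]{lv}.
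\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pf1}

Constants $C$ depend only on $(\T,\delta)$, unless a subscript shows more. A prime marks an object of the second model, never a derivative, and $\Delta x=x'-x$. We write $\langle B,D\rangle=\tr(B^\top D)$ and $|z|_\Omega^2=z^\top\Omega z$.

Take $\sigma$ from Condition \textbf A. Put $s=\delta-\sigma^2$, $S=\Sigma-\sigma^2I\succeq sI$ and $D=S'-S$, and assume $D\ne0$. Write $X$ as $Z$ plus independent $N(0,\sigma^2I)$ noise, where $Z\sim N(0,S)$ under $\PP$ and $Z\sim N(0,S')$ under $\PP'$.

The plan is to reveal a random part of $Y$, chosen so that the coordinates of $Z$ are nearly Gaussian given that part. Their conditional means and covariances can then be read from the rest of $Y$. If the two ordinal laws are close, a quadratic form in $Z$ must have nearly the same conditional mean in both models. This will force the Gaussian laws to be close.

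\paragraph{The pilot sample.}
Fix rates $\lambda\in(0,1]^n$ and let $\Lambda=\diag(\lambda)$. Let $\xi_i$ be Bernoulli$(\lambda_i)$ variables, independent of each other and of everything else, and put $A=\{i:\xi_i=1\}$. We call $\F=(A,Y_A)$ the pilot. It takes countably many values. Let $\mu,\mu'$ be its mass functions in the two models, and define the overlap measure
\[
\nu=2\mu\mu'/(\mu+\mu')\le2\min(\mu,\mu').
\]
Let $\rho,H$ refer to the two laws of $Y$, and $\rho_\F,H_\F$ to its two conditional laws given $\F$. Then $\rho=\sum\sqrt{\mu\mu'}\rho_\F$. Lemma~\ref{lem:hell} in the appendix therefore gives
\begin{equation}\label{overlap}
\int H_\F^2\,d\nu\le H^2,\qquad \nu(\rho_\F\ge\gamma)\ge(\rho-\gamma)^2\quad(0\le\gamma\le\rho).
\end{equation}
Let $\beta_i$ be the vector of coefficients in the regression of $Z_i$ on $Z_A$, and set
\[
r_i(\lambda)=\E\big(|\beta_i|^2+|\beta_i'|^2\big).
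\]
When $r_i$ is small, this regression spreads its weight over many coordinates, and its value is almost determined by $Y_A$.

\paragraph{Two quadratic forms.}
Put $\lambda_{ij}=\lambda_i\lambda_j$ for $i\ne j$ and $\lambda_{ii}=\lambda_i$. For a square matrix $B$, not necessarily symmetric, define
\begin{align*}
\|B\|_\lambda^2&=\tr(B^\top SBS')+\sum_i\frac{(BS'B^\top)_{ii}+(B^\top SB)_{ii}}{\lambda_i}+\sum_{i,j}\frac{B_{ij}^2}{\lambda_{ij}},\\
w_i(B)&=-\lambda_i\frac{\partial\|B\|_\lambda^2}{\partial\lambda_i}
=\frac1{\lambda_i}\Big\{(BS'B^\top)_{ii}+(B^\top SB)_{ii}+B_{ii}^2+\sum_{j\ne i}\frac{B_{ij}^2+B_{ji}^2}{\lambda_j}\Big\}.
\end{align*}
Then $\sum_iw_i(B)\le2\|B\|_\lambda^2$, and
\begin{equation}\label{normbound}
\|B\|_\lambda\le\|(S+\Lambda^{-1})^{1/2}B(S'+\Lambda^{-1})^{1/2}\|_F,
\end{equation}
with equality at $\lambda=\mathbf 1$. Let $N_\lambda(v)=\min(v^\top Sv,v^\top S'v)+v^\top\Lambda^{-1}v$ and
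\[
J=J(\lambda)=\max_{B\ne0}\frac{\langle B,D\rangle^2}{\|B\|_\lambda^2},\qquad
\kappa=\kappa(\lambda)=\max_{v\ne0}\frac{|v^\top Dv|}{N_\lambda(v)}.
\]
Choose $B_1$ with $\|B_1\|_\lambda=1$ and $\langle B_1,D\rangle=\sqrt J$. Choose a maximizer $v$ with $N_\lambda(v)=1$, and put $B_2=vv^\top/\sqrt{1+\kappa}$. By \eqref{normbound}, $\|B_2\|_\lambda\le1$, so $J\ge\kappa^2/(1+\kappa)$. Since also $S+I\preceq(2/\delta)\Sigma$, we have
\begin{equation}\label{Jcomp}
\kappa\le1+J,\qquad J(\lambda)\ge(\min_i\lambda_i)^2J(\mathbf 1)\ge(\min_i\lambda_i)^2(\delta/2)^2\mathcal J(\Sigma,\Sigma').
\end{equation}

The proof rests on two propositions, which are proved in the appendix. Write
\[
T_B=\E'[Z^\top BZ\mid\F]-\E[Z^\top BZ\mid\F].
\]

\begin{proposition}\label{prop:rates}
For each $\alpha\in(0,1)$ there are rates $\lambda\in[1/C_\alpha,1]^n$ such that $\sum_ir_i(\lambda)w_i(B)\le\alpha$ for both $B=B_1$ and $B=B_2$.
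\end{proposition}

\begin{proposition}\label{prop:key}
For all $\varepsilon,\gamma\in(0,1)$ there is $\alpha\in(0,1)$, depending only on $\varepsilon,\gamma,\T,\delta$, with the following property. For any $\lambda$ and $B$ with $\|B\|_\lambda\le1$ and $\sum_ir_i(\lambda)w_i(B)\le\alpha$,
\[
\int_{\{\rho_\F\ge\gamma\}}|T_B|\,d\nu\le\varepsilon\sqrt{J(\lambda)}+C_{\varepsilon,\gamma}H .
\]
\end{proposition}

Given $\varepsilon$ and $\gamma$, take this $\alpha$ and the rates from Proposition~\ref{prop:rates}. Let $\mathcal S=\{\rho_\F\ge\gamma\}$. Since $S'\preceq(1+\kappa)(S+\Lambda^{-1})$,
\[
\var'(Z^\top B_1Z)\le2\tr(B_1^\top S'B_1S')\le2(1+\kappa),
\]
and the same bound holds under $\PP$. Hence
\begin{equation}\label{split}
T_{B_1}=\sqrt J+f'-f,
\end{equation}
where $f$ and $f'$ are functions of $\F$ with mean zero and variance at most $2(1+\kappa)$ under $\mu$ and $\mu'$, respectively.

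\paragraph{Part (i).}
Take $\gamma=\rho_0/2$ and $\varepsilon=\gamma^8/400$. By \eqref{overlap}, $\nu(\mathcal S)\ge\gamma^2$. Integrating \eqref{split} over $\mathcal S$ gives
\begin{equation}\label{first}
\gamma^2\sqrt J\le\varepsilon\sqrt J+C_\gamma+4\sqrt{2(1+\kappa)}.
\end{equation}
We bound $\kappa$ using $B_2$. The variable $v^\top Z$ has variance at most one in one model and at least $\kappa$ in the other. The density of $1_{\mathcal S}\,\nu$ with respect to either pilot law is at most $2$ and has mean at least $\gamma^2$. A standard normal variable satisfies $\PP(|g|\le\gamma^2/4)\le\gamma^2/4$. Therefore
\[
\frac{\gamma^6\kappa}{32}-2\le\sqrt{1+\kappa}\int_{\mathcal S}|T_{B_2}|\,d\nu\le\sqrt{1+\kappa}\,(\varepsilon\sqrt J+C_\gamma),
\]
which implies $\sqrt{1+\kappa}\le32\gamma^{-6}\varepsilon\sqrt J+C_\gamma$. Now \eqref{first} yields
\[
\gamma^2\sqrt J\le200\gamma^{-6}\varepsilon\sqrt J+C_\gamma=\tfrac12\gamma^2\sqrt J+C_\gamma .
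\]
Thus $J\le C_\gamma$, and \eqref{Jcomp} bounds $\mathcal J(\Sigma,\Sigma')$.

\paragraph{Part (ii).}
We may assume $H\le1/4$. Take $\gamma=1/2$ and $\varepsilon=1/4$. By \eqref{overlap}, $\nu$ has mass at least $1-2H^2$ and $\nu(\mathcal S^c)\le2H^2$. The Hellinger distance between the pilot laws is at most $H$. Lemma~\ref{lem:hell}, together with the Cauchy--Schwarz inequality on $\mathcal S^c$, gives $|\int_{\mathcal S}f\,d\nu|\le4H\sqrt{2(1+\kappa)}$, and likewise for $f'$. Integrating \eqref{split} and using $\kappa\le1+J$, we obtain
\[
(1-4H^2)\sqrt J\le\tfrac14\sqrt J+CH\sqrt{2+J}.
\]
So $H^2\ge c\min(1,J)$. The assertion follows from \eqref{Jcomp} and \eqref{easy}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf2}

Put $a=1-\delta>\delta$ and fix $b>1$ with $(b-1)^2/\delta>(b+1)^2/a$. Take $c=1/(8\log b)$ and $j_n=\lfloor c\log\log n\rfloor$. One of the intervals $(b^j,b^{j+1})$ with $j_n\le j\le2j_n$ contains no threshold. Call it $(L,bL)$, so that $L\to\infty$ and $L\le(\log n)^{1/4}$. Set
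\[
r=\frac{(b-1)L-1}2,\qquad M=\Big\lfloor\frac14e^{r^2/(2\delta)}\Big\rfloor .
\]
Then $M\to\infty$, and $M(M+2)\le n$ for large $n$.

A \emph{block with effect $U$} consists of $M$ variables $U+\sqrt\delta\,g_i$ with independent standard normal $g_i$. For $U\sim N(0,a)$, let $V$ be the conditional variance of $U$ given the ordinal data of its block, and let $v=\E V$. By Lemma~\ref{lem:curv} and (F1), the conditional law is log-concave and $V\le1$.

If $U$ lies within $1/2$ of the midpoint of $(L,bL)$, then the whole block falls in $(L,bL)$ with probability at least $1-2Me^{-r^2/(2\delta)}\ge1/2$. The conditional mean of $U$ is constant on that event. So $v$ is at least $1/24$ times the minimum of the $N(0,a)$ density on this interval of length one. Consequently
\begin{equation}\label{Mv}
\log(Mv)\ge\frac{L^2}8\Big\{\frac{(b-1)^2}\delta-\frac{(b+1)^2}a\Big\}-O(L)\longrightarrow\infty .
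\end{equation}

Let $U_1,\ldots,U_M,U_*$ be independent $N(0,a)$ variables, and put
\[
t=(v/M)^{1/4},\qquad\bar U=M^{-1/2}\sum_{k=1}^MU_k,\qquad U_0=\sqrt{1-t^2}\,\bar U\pm tU_* .
\]
Form one block for each of these $M+2$ effects, and fill the remaining coordinates with independent standard normal variables. The two signs give correlation matrices $\Sigma_n,\Sigma_n'\in\mathcal C_n(\delta)$.

Write $\bar X_k$ for the block means. The centered Gaussian statistic
\[
\bar X_0-\sqrt{1-t^2}\,M^{-1/2}\sum_{k=1}^M\bar X_k-t\bar X_*
\]
has variance $2\delta/M$ for the plus sign and $2\delta/M+4at^2$ for the minus sign. As $Mt^2=\sqrt{Mv}\to\infty$, it gives a consistent test based on $X$.

For the ordinal data, condition on $U_*$ and on the ordinal data of blocks $1,\ldots,M$. These have the same law for both signs, and the rest of $Y$ depends on the sign only through $U_0$. Conditionally, $\bar U$ is log-concave, and its variance $\bar V$ is an average of $M$ independent copies of $V$. Chebyshev's inequality gives $\PP(\bar V<v/2)\le4/(Mv)$. The two conditional laws of $U_0$ differ by a shift of $2tU_*$. Shifting a unimodal density by $x$ moves it in total variation by at most $|x|$ times its maximum. By (F2), for large $n$,
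\[
\mathrm{TV}(Q_{\Sigma_n},Q_{\Sigma_n'})\le\frac4{Mv}+\frac{4t}{\sqrt v}=\frac4{Mv}+\frac4{(Mv)^{1/4}}.
\]
This tends to zero by \eqref{Mv}. \qed

\appendix

\section{Notations and preliminaries}

Let $\Theta$ be the inverse of $S_{AA}$, padded with zeros to size $n\times n$, and put
\[
\Pi=S\Theta,\qquad R=I-\Pi,\qquad\Gamma=RS=RSR^\top,\qquad h=\Pi Z .
\]
Given $(A,Z_A,Y_A)$, the law of $Z$ is $N(h,\Gamma)$. The matrix $\Pi$ is an orthogonal projection for $|\cdot|_{S^{-1}}$, and
\begin{equation}\label{proj}
(\Pi z)_A=z_A,\qquad|\Pi z|_{S^{-1}}^2=z^\top\Theta z\le|z_A|^2/s .
\end{equation}
Its $i$th row is $\beta_i$, which is supported on $A$ and satisfies $s|\beta_i|^2\le\beta_i^\top S\beta_i\le1$. For $i\in A$ we have $|\beta_i|=1$, so $r_i\ge2\lambda_i$. Multiplying out, with $\Theta'S'\Theta=\Theta$ and $\Theta'S\Theta=\Theta'$, gives
\begin{equation}\label{resolvent}
\Delta\Pi=R'D\Theta,\qquad\Delta\Gamma=RDR'^\top .
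\end{equation}

\begin{lemma}\label{lem:hell}
Let $\mu,\mu'$ be any two mass functions, with affinity $\rho>0$ and Hellinger distance $H$, and let $\nu=2\mu\mu'/(\mu+\mu')$. Then $\nu\le\sqrt{\mu\mu'}$, and $\nu(\mathcal S)\ge(\sum_{\mathcal S}\sqrt{\mu\mu'})^2$ for every set $\mathcal S$. If $\E_\mu f=0$, then $|\int f\,d\nu|\le2H\sd_\mu f$. For any $f$,
\begin{equation}\label{twopoint}
|\E_{\mu'}f-\E_\mu f|\le2H\rho^{-2}(\sd_\mu f+\sd_{\mu'}f).
\end{equation}
\end{lemma}

\begin{proof}
The first claim compares harmonic and geometric means. The second is the Cauchy--Schwarz inequality, since $\mu\mu'=\nu(\mu+\mu')/2$. The third follows in the same way from $\mu-\nu=\mu(\mu-\mu')/(\mu+\mu')$ and $\sum(\mu-\mu')^2/(\mu+\mu')\le4H^2$. For \eqref{twopoint}, apply the third claim to $f-\E_\mu f$ and its analogue to $f-\E_{\mu'}f$, subtract, and use that $\nu$ has mass at least $\rho^2$.
\end{proof}

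\begin{lemma}\label{lem:curv}
For any interval $I$ of length $|I|\in(0,\infty]$, any $z$ and any $\sigma\le1$,
\[
-\partial_z^2\log\PP(z+\sigma g\in I)\ge\tfrac14\exp\{-|I|^2/(8\sigma^2)\}.
\]
\end{lemma}

\begin{proof}
Let $(I-z)/\sigma$ have endpoints $a<b$ and standard normal probability $P$. Let $m$ and $v$ be the mean and variance of $g$ conditioned on it. The left side equals $(1-v)/\sigma^2$, and integration by parts gives
\[
1-v=\{(b-m)\varphi(b)+(m-a)\varphi(a)\}/P,
\]
where $\varphi$ is the normal density and an infinite endpoint contributes zero. This is nonnegative, which settles unbounded $I$. For bounded $I$ we may assume $v\ge1/2$. Then $b-m$ and $m-a$ are at least $2^{-1/2}$ by (F2). If $0\in[a,b]$, one endpoint is within $|I|/(2\sigma)$ of zero, and we use $P\le1$ and $1/(2\sqrt\pi)>1/4$. Otherwise $P\le\sqrt{\pi/2}\max\{\varphi(a),\varphi(b)\}$, so $1-v\ge1/\sqrt\pi$.
\end{proof}

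The next lemma shows that curvature at a random set of coordinates gives curvature at every coordinate. Its proof adapts the barrier method of \citet{bss}, in the sequential random form of \citet{cmp}.

\begin{lemma}\label{lem:samp}
Let $S\succ0$ have diagonal entries at most one, let $\eta_1,\ldots,\eta_n\in[0,1]$ be independent with means $\bar\eta_i$, and let $k\ge1$. There are measurable functions $\tilde\omega_i\ge1$ of $(S,\eta,\bar\eta)$ such that $\E\tilde\omega_i^k\le(16k)^k$ and
\[
S^{-1}+\diag(\eta)\succeq\diag(\bar\eta_i/\tilde\omega_i).
\]
\end{lemma}

\begin{proof}
Start with $G=S$ and treat $j=1,\ldots,n$ in turn. At step $j$, put
\[
\tilde\omega_j=8k(1+G_{jj}),\qquad t=\eta_j-\bar\eta_j/\tilde\omega_j,
\]
and replace $G$ by the matrix $G^+$ whose inverse is $G^{-1}$ with $t$ added to entry $(j,j)$. Since $tG_{jj}\ge-1/8$, we have $G^+\succ0$. Positivity after the last step is the asserted matrix inequality.

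For the moments, note that $G_{ii}^+=G_{ii}-G_{ij}^2t/(1+tG_{jj})$. The function $x/(1+xG_{jj})$ has derivative at most $2$ on $[t,\eta_j]$, so
\[
\frac t{1+tG_{jj}}\ge\frac{\eta_j-\bar\eta_j/(4k)}{1+G_{jj}}.
\]
With $\theta=G_{ij}^2/\{G_{ii}(1+G_{jj})\}\in[0,1]$, it follows that
\[
(G_{ii}^+/G_{ii})^k\le\{1-\theta\eta_j+\theta\bar\eta_j/(4k)\}^k\le1-\theta\eta_j+\theta\bar\eta_j/2 .
\]
As $G$ is independent of $\eta_j$, the process $G_{ii}^k$ is a supermartingale. It starts at a value at most one, which gives the moment bound.
\end{proof}

\begin{lemma}\label{lem:center}
Suppose $\nabla f$ is $a$-Lipschitz and $\sup|\nabla\tilde f-\nabla f|\le b$. If $y,\tilde y$ are centered random vectors on one probability space, then
\[
\big|\E\tilde f(\tilde y)-\E f(y)-\{\tilde f(0)-f(0)\}\big|\le(a\|\tilde y-y\|_2+b)(\|y\|_2+\|\tilde y\|_2),
\]
where $\|\cdot\|_2$ is the $L^2$ norm.
\end{lemma}

\begin{proof}
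We have $|(\tilde f-f)(\tilde y)-(\tilde f-f)(0)|\le b|\tilde y|$ and $|f(\tilde y)-f(y)-\nabla f(0)^\top(\tilde y-y)|\le a|\tilde y-y|(|y|+|\tilde y|)$. Take expectations; the linear term has mean zero.
\end{proof}

\section{Proof of Proposition \ref{prop:rates}}

We use a conditional variance as a bounded potential, as in the pinning arguments of \citet{montanari} and \citet{rt}. Here the weights $w_i$ change with the rates, so we let each rate decrease at its own speed. Put $a=\alpha/(6+12/s)$ and solve
\[
\frac d{dt}\log\lambda_i=-\{a+r_i(\lambda)\},\qquad\lambda(0)=\mathbf 1 .
\]
Each $r_i$ is a polynomial with values in $[0,2/s]$ on the unit cube, so the solution exists for all $t\ge0$.

Let $v_i(\lambda)=\E(\Gamma_{ii}+\Gamma_{ii}')\in[0,2]$. Removing $j$ from $A$ increases $\Gamma_{ii}$ by $\beta_{ij}^2\var(Z_j\mid Z_{A\setminus j})$, which is at least $s\beta_{ij}^2$. Hence $-\sum_j\lambda_j\partial v_i/\partial\lambda_j\ge sr_i$, and every term of the sum has the same sign. Along the flow, $dv_i/dt\ge asr_i$, so $\int_0^\infty r_i\,dt\le2/(as)$. For $t\le a^{-2}$, every rate is therefore at least
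\[
\lambda_*=\exp\{-(1+2/s)/a\}.
\]
On this interval $J\ge\lambda_*^2J(\mathbf 1)$ and $\kappa\ge\lambda_*\kappa(\mathbf 1)$. The functions $\log J$ and $\log\kappa$ are Lipschitz in $t$, being maxima of uniformly Lipschitz functions. So at some $t\in(0,a^{-2})$ both are differentiable and
\[
-\frac d{dt}\log(J\kappa)\le3a^2\log(1/\lambda_*)=\alpha/2 .
\]
At such a point, the derivative of a maximum equals the derivative with a maximizer held fixed. Also $w_i(B_2)\le(2+\kappa)v_i^2/\{(1+\kappa)\lambda_i\}\le2v_i^2/\lambda_i$, where $v_i$ now denotes the $i$th entry of the vector defining $B_2$. Thus
\[
-\frac d{dt}\log J=\sum_i(a+r_i)w_i(B_1),\qquad
-\frac d{dt}\log\kappa=\sum_i(a+r_i)\frac{v_i^2}{\lambda_i}\ge\frac12\sum_ir_iw_i(B_2).
\]
The rates $\lambda(t)$ have the required properties. \qed

\section{Proof of Proposition \ref{prop:key}}

Let $k=2p/(p-1)$, so that $k\ge p$ and $1/p+2/k=1$. Write $w_i=w_i(B)$.

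\paragraph{Step 1: Concentration given the pilot.}
Put
\[
\eta_i=\tfrac14\xi_i\exp\{-|Y_i|^2/(8\sigma^2)\},\qquad\Omega=S^{-1}+\diag(\eta),\qquad\Omega'=S'^{-1}+\diag(\eta).
\]
These are functions of $\F$. By Lemma~\ref{lem:curv}, the negative log-density of $Z$ given $\F$ has Hessian at least $\Omega$ under $\PP$ and at least $\Omega'$ under $\PP'$.

Apply Lemma~\ref{lem:samp} to $\xi$, with $S$ and with $S'$, and take the larger weights. This gives functions $\omega_i^0\ge1$ of $A$ with $\E(\omega_i^0)^k\le C$. The numbers $\ell_i^0=\lambda_i/\omega_i^0$ satisfy
\begin{equation}\label{light}
\diag(\ell^0)\preceq S^{-1}+\diag(\xi),\qquad\diag(\ell^0)\preceq S'^{-1}+\diag(\xi).
\end{equation}
Given $Z$, the $\eta_i$ are independent with means $\lambda_i\pi(Z_i)$. Lemma~\ref{lem:samp} gives $\Omega^{-1}\preceq\diag[\tilde\omega_i/\{\lambda_i\pi(Z_i)\}]$, and this inequality survives taking the conditional expectation given $\F$. Let $\omega_i$ be the largest of $\omega_i^0$, $\E[\tilde\omega_i/\pi(Z_i)\mid\F]$ and its analogue under $\PP'$. With $\ell_i=\lambda_i/\omega_i$, Condition \textbf A yields
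\begin{equation}\label{heavy}
\ell_i\le\ell_i^0\le\lambda_i,\qquad\Omega,\Omega'\succeq\diag(\ell),\qquad\int\omega_i^p\,d\nu\le C .
\end{equation}
By \eqref{proj}, $\Pi$ is a contraction for $|\cdot|_\Omega$, so $\Pi\Omega^{-1}\Pi^\top\preceq\Omega^{-1}$. Hence (F1) gives, in either model and for $x=Z$ or $x=h$,
\begin{equation}\label{poinc}
\var\{f(x)\mid\F\}\le\sum_i\ell_i^{-1}\E[\{\partial_if(x)\}^2\mid\F].
\end{equation}
If $\sum_i(\partial_if)^2/\ell_i\le t^2$ everywhere and $f(x)$ is conditionally centered, then its conditional $L^4$ norm is at most $Ct$. This follows by applying \eqref{poinc} to $f$ and to $f^2$.

We also have $\var(h_i\mid\F)\le\beta_i^\top\Omega^{-1}\beta_i\le1$. Apply Lemma~\ref{lem:samp} once more, now given $(Z,A)$, when the $\eta_j$ have means $\xi_j\pi(Z_j)$. As $\beta_i$ is supported on $A$, we get $\beta_i^\top\Omega^{-1}\beta_i\le\sum_j\beta_{ij}^2\tilde\omega_j/\pi(Z_j)$. Since $Z$ and $A$ are independent,
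\begin{equation}\label{smallvar}
\E\var(h_i\mid\F)\le Cr_i,
\end{equation}
and the same holds under $\PP'$.

\paragraph{Step 2: A coupling of cost $O(J)$.}
The matrix $\hat B=\sqrt JB_1$ represents the functional $\langle\cdot,D\rangle$ in the Hilbert norm $\|\cdot\|_\lambda$. Written out, this says that
\begin{gather*}
D=S^{1/2}U_0S'^{1/2}+U_1S'^{1/2}+S^{1/2}U_2^\top+U_3,\\
J=\|U_0\|_F^2+\|\Lambda^{1/2}U_1\|_F^2+\|\Lambda^{1/2}U_2\|_F^2+\sum_{i,j}\lambda_{ij}(U_3)_{ij}^2,
\end{gather*}
where $U_0=S^{1/2}\hat BS'^{1/2}$, $U_1=\Lambda^{-1}\hat BS'^{1/2}$, $U_2=\Lambda^{-1}\hat B^\top S^{1/2}$ and $(U_3)_{ij}=\hat B_{ij}/\lambda_{ij}$.

Call a matrix $L$ depending on $A$ \emph{admissible for $S$} if, for all $z$,
\[
|Lz|^2\le C\min\Big\{|z|_{S^{-1}}^2,\ \sum_i(\lambda_i+\xi_i)z_i^2\Big\}.
\]
By \eqref{proj}, $\Theta^{1/2}$ is admissible. So is $\diag(\ell^0)^{1/2}R$. For its first bound, apply \eqref{light} to $Rz$, which vanishes on $A$. For its second, write $Rz=z-\Pi z$ and apply \eqref{light} and \eqref{proj} to $\Pi z$.

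Note that $\E(\lambda_i+\xi_i)(\lambda_j+\xi_j)\le4\lambda_{ij}$ for all $i,j$. Treating the four terms of $D$ separately, we find
\begin{equation}\label{adm}
\E\|LDL'^\top\|_F^2\le CJ\qquad\text{for $L$ admissible for $S$ and $L'$ admissible for $S'$.}
\end{equation}
By \eqref{resolvent}, this gives $\E\sum_{i,j}\ell_i^0\ell_j^0(\Delta\Gamma_{ij})^2\le CJ$.

The diagonal needs a stronger bound. It vanishes on $A$. The rows of $RS^{1/2}$ and $R'S'^{1/2}$ have length at most one, and $|\beta_i|,|\beta_i'|\le s^{-1/2}$. For $i\notin A$, expanding $(RDR'^\top)_{ii}$ therefore gives
\begin{align*}
|\Delta\Gamma_{ii}|\le{}&|(RS^{1/2}U_0+RU_1)_{i\cdot}|+|(R'U_2)_{i\cdot}|+|(U_3)_{ii}|\\
&+s^{-1/2}\Big\{\sum_{j\ne i}\xi_j(U_3)_{ji}^2\Big\}^{1/2}+s^{-1/2}|(RU_3\diag(\xi))_{i\cdot}|,
\end{align*}
where $|(\cdot)_{i\cdot}|$ is the length of the $i$th row. Square, multiply by $\ell_i^0$ and sum. Admissibility handles the first, second and fifth terms, and $\ell_i^0\le\lambda_i$ handles the other two. We obtain $\E\sum_i\ell_i^0(\Delta\Gamma_{ii})^2\le CJ$.

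Now fix a value of $\F$. Under $\PP'$, the conditional negative log-density of $Z_A$ has Hessian at least $(\Theta'+\diag(\eta))_{AA}$. Use (F1) to couple a draw $Z_A'$ from this law with a draw $Z_A$ from the conditional law under $\PP$. From here on, $\cE$ and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to this coupling. Put $h=\Pi Z$ and $h'=\Pi'Z'$, which involve only the coordinates in $A$. By \eqref{resolvent},
\[
h'-h=d^{\,\mathrm I}+d^{\,\mathrm{II}},\qquad d^{\,\mathrm I}=\Pi'(Z'-Z),\qquad d^{\,\mathrm{II}}=R'D\Theta Z .
\]
By \eqref{proj} and (F1), $\cE|d^{\,\mathrm I}|_{\Omega'}^2$ is at most twice the divergence between the two conditional laws. By the chain rule for the divergence, its mean under $\PP$ is at most $\E\|\Theta^{1/2}D\Theta'^{1/2}\|_F^2$. The mean of $\cE\sum_i\ell_i^0(d_i^{\,\mathrm{II}})^2$ is $\E\|\diag(\ell^0)^{1/2}R'D\Theta^{1/2}\|_F^2$. Both are covered by \eqref{adm}. Thus the total cost
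\[
\K=\cE|d^{\,\mathrm I}|_{\Omega'}^2+\cE\sum_i\ell_i^0(d_i^{\,\mathrm{II}})^2+\sum_{i,j}\ell_i^0\ell_j^0(\Delta\Gamma_{ij})^2+\sum_i\ell_i^0(\Delta\Gamma_{ii})^2
\]
satisfies
\begin{equation}\label{cost}
\int\K\,d\nu\le CJ .
\end{equation}

\paragraph{Step 3: Reduction to a pointwise bound.}
Put $m=\cE h$, $y=h-m$, $m'=\cE h'$, $y'=h'-m'$ and $d=y'-y$. Define
\begin{gather*}
u_i=|\Delta m_i|+|\Delta\Gamma_{ii}|,\qquad e_i=\|h_i'-h_i\|_2+|\Delta\Gamma_{ii}|,\qquad\zeta_i=\|y_i\|_4+\|y_i'\|_4,\\
b_i^2=\E'[(BZ)_i^2\mid\F]+\E[(B^\top Z)_i^2\mid\F]+(BS'B^\top)_{ii}+B_{ii}^2+\sum_{j\ne i}\frac{B_{ij}^2+B_{ji}^2}{\ell_j^0}.
\end{gather*}
Then $u_i\le e_i$, $\|d_i\|_2\le e_i$ and $\sum_i\ell_ie_i^2\le C\K$. By (F2) and \eqref{smallvar}, $\zeta_i\le C$ and $\int\zeta_i^2\,d\nu\le Cr_i$. Gaussian moment bounds and Minkowski's inequality give $\|b_i^2\|_{L^k(\nu)}\le C\lambda_iw_i$.

For $M\ge1$ let $G_M=\{i\notin A:|m_i|+|m_i'|+\omega_i\le M\}$, and put
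\[
\mathcal A_M=\Big(\K\sum_{i\notin G_M}\frac{b_i^2}{\ell_i}\Big)^{1/2},\qquad
\mathcal Z=\Big(\K\sum_i\frac{b_i^2\zeta_i^2}{\ell_i}\Big)^{1/2},\qquad
\mathcal H=H_\F\Big(\sum_i\frac{b_i^2}{\lambda_i}\Big)^{1/2}.
\]
These account for extreme coordinates, for departure from conditional normality, and for the difference visible in $Y$. We claim that, for $1\le M\le N$ and $\rho_\F\ge\gamma$,
\begin{equation}\label{claim}
|T_B|\le C\mathcal A_M+C_M\mathcal A_N+C_{N,\gamma}(\mathcal Z+\mathcal H).
\end{equation}
Two truncation levels are needed because $\omega_i\omega_j$ need not be integrable.

We first show that \eqref{claim} proves the proposition. For any function $0\le f\le C$ of the pilot, H\"older's inequality with exponents $(p,k,k)$ and \eqref{heavy} give
\[
\int\frac{b_i^2f}{\ell_i}\,d\nu\le Cw_i\Big(\int f\,d\nu\Big)^{1/k}.
\]
By Markov's inequality, $\nu(i\notin G_M)\le2\lambda_i+C/M\le r_i+C/M$. Recall that $\sum_iw_i\le2$ and $\sum_ir_iw_i\le\alpha$. The Cauchy--Schwarz and Jensen inequalities, with \eqref{cost} and \eqref{overlap}, yield
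\[
\int\mathcal A_M\,d\nu\le C\sqrt J(\alpha+1/M)^{1/(2k)},\qquad
\int\mathcal Z\,d\nu\le C\sqrt J\alpha^{1/(2k)},\qquad
\int\mathcal H\,d\nu\le CH .
\]
It now suffices to choose $M$ large, then $N$ large, and then $\alpha$ small.

The remaining steps prove \eqref{claim} at a fixed pilot value with $\rho_\F\ge\gamma$. Let $B^\circ$ be $B$ with its diagonal set to zero. Then
\begin{equation}\label{Tdec}
T_B=\Big\{\Delta m^\top Bm'+m^\top B\Delta m+\sum_iB_{ii}(\Delta\Gamma_{ii}+\Delta\cE y_i^2)\Big\}
+\langle B^\circ,\Delta\Gamma\rangle+\Delta\cE[y^\top B^\circ y].
\end{equation}

\paragraph{Step 4: Observable moments.}
In this step, indices range over $A^c$ and moments are conditional on $\F$. Fix $l\in\{1,2\}$ and let $\chi_i=1\{X_i>\tau_l\}$, which is a function of $Y_i$. Write $p_i^l$ for its mean. For $l=1$, write $V$ for the covariance matrix of $\chi$.

Given $Z$, the $\chi_i$ are independent, and their means are Lipschitz in $Z_i$. Let $F(\chi)$ be affine in each coordinate. The Efron--Stein inequality given $Z$, together with \eqref{poinc} applied to the conditional mean, shows that
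\[
\var F\le C\sum_i\ell_i^{-1}\E(\partial_iF)^2
\]
in either model. Apply \eqref{twopoint} to $F=\sum_i\ell_i\Delta p_i^l\chi_i$. This gives the first inequality in
\begin{equation}\label{obs}
\sum_i\ell_i(\Delta p_i^l)^2\le C_\gamma H_\F^2,\qquad\sum_{i\ne j}\ell_i\ell_j(\Delta V_{ij})^2\le C_\gamma H_\F^2 .
\end{equation}
For the second, take $l=1$ and $F=\sum_{i\ne j}x_{ij}(\chi_i-p_i^1)(\chi_j-p_j^1)$, with $x$ symmetric and $\sum x_{ij}^2/(\ell_i\ell_j)=1$. The variance bound for linear functions and the first inequality give $\E(\partial_iF)^2\le C_\gamma\sum_jx_{ij}^2/\ell_j$ in both models. So $F$ has variance at most $C_\gamma$ in both. Its means differ by $\sum x_{ij}(\Delta V_{ij}+\Delta p_i^1\Delta p_j^1)$, and the second part is at most $C_\gamma H_\F^2$ in absolute value. Apply \eqref{twopoint} and maximize over $x$.

Each of $V,\Gamma,\Gamma'$ is positive semidefinite, has diagonal at most one, and is at most $C\diag(\ell)^{-1}$. Such a matrix satisfies $V\diag(\ell)V\preceq CV$. With $c_{ij}=|\Gamma_{ij}|+|\Gamma_{ij}'|\le2$, we conclude that
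\begin{equation}\label{rows}
\sum_j\ell_j(V_{ij}^2+c_{ij}^2)\le C .
\end{equation}

\paragraph{Step 5: Means and variances.}
Let $f_l(m,v)=\Phi\{(m-\tau_l)/\sqrt{\sigma^2+v}\}$, where $\Phi$ is the normal distribution function. For $i\notin A$ we have $p_i^l=\cE f_l(m_i+y_i,\Gamma_{ii})$. Lemma~\ref{lem:center} gives
\[
|\Delta p_i^l-\Delta f_l(m_i,\Gamma_{ii})|\le C\zeta_ie_i .
\]
Since $\Phi^{-1}(f_1)-\Phi^{-1}(f_2)=(\tau_2-\tau_1)/\sqrt{\sigma^2+v}$, the map $(f_1,f_2)$ on $[-N,N]\times[0,1]$ has a Lipschitz inverse. Thus $u_i\le C_N(|\Delta p_i^1|+|\Delta p_i^2|+\zeta_ie_i)$ on $G_N$. Also $\ell_i\ge\lambda_i/N$ there. By the Cauchy--Schwarz inequality and \eqref{obs},
\begin{equation}\label{onesite}
\sum_ib_i\zeta_ie_i\le C\mathcal Z,\qquad
\sum_{i\in G_N}b_iu_i\le C_{N,\gamma}(\mathcal Z+\mathcal H),\qquad
\sum_{i\notin G_N}b_iu_i\le C\mathcal A_N .
\end{equation}
The expression in braces in \eqref{Tdec} is at most $C\sum_ib_i(u_i+\zeta_ie_i)$ in absolute value. It therefore obeys the bound in \eqref{claim}.

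\paragraph{Step 6: Pairs.}
Let $\theta(m,v)=\partial_mf_1(m,v)$ and $\theta_i=\theta(m_i,\Gamma_{ii})$. Define
\[
\psi_i(x)=\{f_1(m_i+x,\Gamma_{ii})-f_1(m_i,\Gamma_{ii})\}/\theta_i,
\]
and define $\theta_i',\psi_i'$ from $(m_i',\Gamma_{ii}')$ in the same way. For $i\in G_N$,
\begin{equation}\label{psi}
|\partial\psi_i|\le C_N,\qquad|\partial\psi_i(x)-1|\le C_N|x|,\qquad|\psi_i'(x)-\psi_i(x)|\le C_Nu_i|x|,
\end{equation}
and the first two bounds also hold for $\psi_i'$. In particular $\|\psi_i'(y_i')-\psi_i(y_i)\|_2\le C_Ne_i$.

Fix distinct $i,j\in G_N$. Write $u_{ij}=u_i+u_j$, and define $e_{ij}$ and $\zeta_{ij}$ likewise. Put
\[
\Psi_{ij}=\cov\{\psi_i(y_i),\psi_j(y_j)\},\qquad
t_{ij}=|\Delta V_{ij}|+(|V_{ij}|+c_{ij})u_{ij}+\zeta_{ij}(c_{ij}e_{ij}+|\Delta\Gamma_{ij}|).
\]
By \eqref{psi}, $|\Delta\Psi_{ij}|\le C_N\zeta_{ij}e_{ij}$. We show that
\begin{equation}\label{pair}
|\Delta\Gamma_{ij}+\Delta\Psi_{ij}|\le C_Nt_{ij}.
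\end{equation}

For $\vartheta=(m_1,m_2,v_1,v_2,c)$, let $\varphi_t$ be the centered bivariate normal density with variances $\sigma^2+v_1$, $\sigma^2+v_2$ and covariance $t$. Set
\[
W(x;\vartheta)=\frac1{\theta(m_1,v_1)\theta(m_2,v_2)}\int_0^c\varphi_t(m_1+x_1-\tau_1,m_2+x_2-\tau_1)\,dt .
\]
The derivative of a bivariate normal quadrant probability in the covariance is the density at the corner \citep{plackett}. Conditioning on $Z_A$ therefore gives
\begin{equation}\label{plack}
\frac{V_{ij}}{\theta_i\theta_j}=\Psi_{ij}+\cE W(y_i,y_j;\vartheta),\qquad\vartheta=(m_i,m_j,\Gamma_{ii},\Gamma_{jj},\Gamma_{ij}).
\end{equation}
Both $\vartheta$ and $\vartheta'$ lie in the compact convex set given by $|m_1|,|m_2|\le N$, $v_1,v_2\in[0,1]$ and $c^2\le v_1v_2$. On this set, $W/c$ and its derivatives of order at most two are bounded by $C_N$, uniformly in $x$. Moreover $\partial_cW(0;\vartheta)$ is at least $1/C_N$, and it equals one when $c=0$.

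Apply Lemma~\ref{lem:center} with $a=C_Nc_{ij}$ and $b=C_N(|\Delta\Gamma_{ij}|+c_{ij}u_{ij})$. Then integrate the gradient of $W(0;\cdot)$ along the segment from $\vartheta$ to $\vartheta'$. We obtain
\[
|\Delta\cE W-x_{ij}\Delta\Gamma_{ij}|\le C_Nt_{ij}\quad\text{for some $x_{ij}\ge1/C_N$ with }|x_{ij}-1|\le C_Nc_{ij}.
\]
The left side of \eqref{plack} differs between the models by at most $C_N(|\Delta V_{ij}|+|V_{ij}|u_{ij})$. Hence $|x_{ij}\Delta\Gamma_{ij}+\Delta\Psi_{ij}|\le C_Nt_{ij}$. It follows that $|\Delta\Gamma_{ij}|\le C_N(t_{ij}+\zeta_{ij}e_{ij})$, and then that $|x_{ij}-1||\Delta\Gamma_{ij}|\le C_Nt_{ij}$. This proves \eqref{pair}.

Next we sum $|B_{ij}|t_{ij}$ over distinct $i,j\in G_N$, applying the Cauchy--Schwarz inequality to each of the three terms of $t_{ij}$. The first contributes at most $C_{N,\gamma}\mathcal H$, by \eqref{obs}. The second contributes at most $C_N\sum_{i\in G_N}b_iu_i$, by \eqref{rows}, and this is bounded in \eqref{onesite}. The third contributes at most $C_N\mathcal Z$, because \eqref{rows} gives $\sum\ell_i\ell_j(c_{ij}e_{ij}+|\Delta\Gamma_{ij}|)^2\le C\K$.

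Every pair outside $G_M\times G_N$ has an index outside $G_M$. Summing over these pairs,
\[
\sum|B_{ij}^\circ\Delta\Gamma_{ij}|\le\Big\{\K\sum\frac{(B_{ij}^\circ)^2}{\ell_i^0\ell_j^0}\Big\}^{1/2}\le\mathcal A_M .
\]
Let $y^M$ have entries $1_{\{i\in G_M\}}\{\psi_i(y_i)-\cE\psi_i(y_i)\}$, and define $y'^M$, $y^N$, $y'^N$ in the same way. Then $\sum_{G_M\times G_N}B_{ij}^\circ\Psi_{ij}=\cE[(y^M)^\top B^\circ y^N]$, and we have shown
\begin{equation}\label{pairsum}
\big|\langle B^\circ,\Delta\Gamma\rangle+\Delta\cE[(y^M)^\top B^\circ y^N]\big|\le\mathcal A_M+C_{N,\gamma}(\mathcal Z+\mathcal H).
\end{equation}

\paragraph{Step 7: Removing the nonlinearity.}
With $d^M=y'^M-y^M$ and $d^N=y'^N-y^N$, the difference $\Delta\cE[y^\top B^\circ y]-\Delta\cE[(y^M)^\top B^\circ y^N]$ is the sum of
\begin{align*}
I_1&=\cE[(d-d^M)^\top B^\circ y'],& I_2&=\cE[(y-y^M)^\top B^\circ d],\\
I_3&=\cE[(d^M)^\top B^\circ(y'-y'^N)],& I_4&=\cE[(y^M)^\top B^\circ(d-d^N)].
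\end{align*}
Put $a_i^M=1_{\{i\notin G_M\}}+C_M\zeta_i$. For $i\in G_M$, \eqref{psi} at level $M$ gives
\[
|\psi_i'(y_i')-\psi_i(y_i)-d_i|\le C_M(|y_i|+|y_i'|)(|d_i|+u_i).
\]
So for any centered variable $F$ and any vector $x$, H\"older's inequality and \eqref{poinc} give, respectively,
\begin{equation}\label{tools}
|\cE[(d_i-d_i^M)F]|\le a_i^Me_i\|F\|_4,\qquad
\cE\{x^\top(y-y^M)\}^2\le\sum_i\frac{(a_i^Mx_i)^2}{\ell_i}.
\end{equation}
The second bound also holds for $y'-y'^M$, and both hold with $N$ in place of $M$.

By (F2), $\|(B^\circ y')_i\|_4\le Cb_i$. By the observation after \eqref{poinc}, $\|(B^{\circ\top}y^M)_j\|_4\le C_Mb_j$. The first bound in \eqref{tools} now yields
\[
|I_1|\le C\sum_ia_i^Me_ib_i\le C\mathcal A_M+C_M\mathcal Z,\qquad
|I_4|\le C_M\sum_ja_j^Ne_jb_j\le C_M\mathcal A_N+C_N\mathcal Z .
\]
The vector $d^M$ is supported on $G_M$, and $\|d_i^M\|_2\le C_Me_i$. The second bound in \eqref{tools} gives
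\[
|I_3|\le C_M\Big\{\K\sum_j\frac{(a_j^N)^2}{\ell_j}\sum_{i\in G_M}\frac{(B_{ij}^\circ)^2}{\ell_i}\Big\}^{1/2}\le C_M\mathcal A_N+C_N\mathcal Z .
\]
In $I_2$ we may replace $d$ by $d^{\,\mathrm I}+d^{\,\mathrm{II}}$, because $y-y^M$ is centered. Both $\cE|d^{\,\mathrm I}|_{S'^{-1}}^2$ and $\cE\sum_j\ell_j^0(d_j^{\,\mathrm{II}})^2$ are at most $\K$. Apply the second bound in \eqref{tools} to the columns of $B^\circ S'^{1/2}$ and of $B^\circ$. Since $(B^\circ S'B^{\circ\top})_{ii}\le2b_i^2$,
\[
|I_2|\le C\Big[\K\sum_i\frac{(a_i^M)^2}{\ell_i}\Big\{(B^\circ S'B^{\circ\top})_{ii}+\sum_j\frac{(B_{ij}^\circ)^2}{\ell_j^0}\Big\}\Big]^{1/2}\le C\mathcal A_M+C_M\mathcal Z .
\]
These four bounds, with \eqref{Tdec}, \eqref{onesite} and \eqref{pairsum}, prove \eqref{claim}. \qed

\end{document}
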